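\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\serv}{\mathsf{serv}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ch}{\mathsf{charge}}

\begin{document}

\title{Approximation Schemes for Fault-Tolerant Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fault-tolerant $k$-median clustering a client pays either the distance to its $\ell$th nearest center, or the sum of the distances to its $\ell$ nearest centers. Ordinary $k$-median has had a polynomial time approximation scheme (PTAS) in the plane since 1998, but to our knowledge none was known for either fault-tolerant version. We give a deterministic PTAS for both, in Euclidean space of any fixed dimension. The requirement $\ell$ may be unbounded and may differ between clients. In fact, every client may pay its own arbitrary nonnegative combination of its sorted distances to the centers, and centers may have opening costs. We also give a PTAS for the standard versions of fault-tolerant $k$-median, $k$-means and facility location in doubling metrics.
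\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ centers that minimize the total distance from a set of clients to their nearest centers. Squaring the distances gives $k$-means, and replacing the bound $k$ by opening costs gives facility location. In general metrics, $k$-median is hard to approximate to better than $1+2/e$ \cite{jms}, and a recent preprint gives an algorithm matching this bound \cite{oai}. The problem is NP-hard in the plane \cite{pap} and APX-hard in logarithmic dimension \cite{gi}. In fixed dimension, however, it can be approximated arbitrarily well. Arora, Raghavan and Rao \cite{arr} gave a PTAS in the plane, and Kolliopoulos and Rao \cite{kolrao} gave one in every fixed dimension. Local search later yielded a PTAS for $k$-means and for doubling metrics \cite{ckm,frs}, and Cohen-Addad, Feldmann and Saulpic \cite{cfs} brought the running time down to near linear.

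\paragraph{Fault-Tolerance.}
When centers can fail, a client needs several of them nearby. Two ways of charging for this have been studied.

In the first, a client pays the distance to its $\ell$th nearest center, which is how far it may have to go after $\ell-1$ failures. Mendel and Naor \cite{mn} gave an $O(\log^2 n)$-approximation in which each client has its own $\ell$. For a common $\ell$, with centers chosen among the clients, Kumar and Raichel \cite{kr} turned any $c$-approximation for ordinary $k$-median into a $(1+4c)$-approximation.

In the second, a client pays the sum of the distances to its $\ell$ nearest centers. Swamy and Shmoys \cite{ss} gave a $4$-approximation for a common $\ell$. Hajiaghayi \textit{et al.}\ \cite{hhlls} gave a $93$-approximation for individual requirements, and exact algorithms for the line and for hierarchically separated trees. Byrka, Skowron and Sornat \cite{bss} extended the factor $93$ to ordered weighted averages with nonincreasing weights. Fault-tolerant facility location has a $1.725$-approximation \cite{bsw}, and a constant factor approximation for arbitrary weights \cite{hhlls}.

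For a common requirement, the second version has approximation schemes whose running time is exponential in $k$ \cite{bgi}. We know of no PTAS for any of these problems, even in the plane. The standard tools meet the following obstacles. Local search appears to need swaps of about $\ell$ centers, as noted in \cite{mn}. A dynamic program with logarithmically many portals per cell must store a count of centers at each portal, which takes quasi-polynomial time. The method of \cite{cfs} relocates a small fraction of the optimal centers, but a client that pays for its $\ell$th nearest center can be hurt by the loss of any one of $\ell$ centers.

\paragraph{Our Contribution.}
We treat all these objectives together. Each client $p$ has arbitrary weights $w_{p,t}\ge0$, and pays $w_{p,t}$ times the distance to its $t$th nearest center, summed over $t$. Our main result (Theorem~\ref{thm:euclid}) is a deterministic PTAS for this problem in $\R^D$, for every fixed $D$. It opens at most $k$ centers and allows opening costs. The exponent of its running time depends only on $\eps$ and $D$. No such scheme exists for the $k$-center objective unless P=NP, even in the plane and without failures \cite{fg}.

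The scheme never modifies the optimal solution. It splits space recursively, and sends a client that needs $t$ centers down the resulting tree. The client stays on its own side of a cut if that side holds $t$ centers, and crosses otherwise. This rule fails only when neither side holds $t$ centers. In that case the client's $t$ centers are a majority of those in the cell, so it suffices to keep every cut away from the median center.

Our second result (Theorem~\ref{thm:doubling}) covers doubling metrics and any fixed power of the distances. It is a PTAS when the clients share an arbitrary weight vector, as in \cite{kr}, and when they have individual nonincreasing weight vectors, as in \cite{hhlls}. For unrestricted weights it is a PTAS for facility location, and otherwise it uses $(1+\eps)k$ centers.

Several ingredients come from earlier work. Kolliopoulos and Rao \cite{kolrao} introduced dissections that depend on the unknown solution, and the idea of serving a client from its own side of a cut. For doubling metrics we use a variant of Talwar's decomposition \cite{tal}. From \cite{cfs} we take the separate treatment of badly cut balls, and the idea of forcing part of a reference solution to stay open. Our greedy choice of heavy balls is in the spirit of Mettu and Plaxton \cite{mp}. Lemma~\ref{lem:scoop} adapts the scooping argument of Kumar and Raichel \cite{kr}, a form of quorum clustering \cite{cdhks}.

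\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:algos} describes the two algorithms, and Section~\ref{sec:results} states and proves their guarantees. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

The input has a set $P$ of \emph{clients} and a set $F$ of \emph{sites} in a metric space with distance $\dd$. Several of them may share a location, and $V$ denotes the set of their locations. For $S\subseteq F$ and a region $U$, the set $S\cap U$ consists of the sites of $S$ located in $U$. Balls are closed. We write $\dd_t(p,S)$ for the least $r$ with $|S\cap\ball(p,r)|\ge t$.

Input numbers are rational, $n$ is the length of the input in bits, and $0<\eps\le1/2$. We treat arithmetic on Euclidean distances as exact, since rounding them up by a factor of at most $1+\eps$ costs only that factor.

A metric has \emph{doubling dimension} at most $D$, an integer $D\ge 1$, if every ball can be covered by $2^D$ balls of half the radius. This gives the usual \emph{packing bound}: for $\lambda\ge2$, a set of diameter at most $\lambda r$ can be partitioned into $\lambda^{O(D)}$ sets of diameter at most $r$.

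\subsection{Problem Definitions}

\begin{problem}[Fault-tolerant clustering]
\label{prob}
Fix an integer $z\ge1$. We are given $P$, $F$, an integer $k\le|F|$, opening costs $f(s)\ge0$ for $s\in F$, and weights $w_{p,t}\ge0$ for $p\in P$ and $1\le t\le k$. A \emph{demand} is a pair $(p,t)$ with $w_{p,t}>0$, and $\ell$ is the largest $t$ in a demand. A set $S\subseteq F$ of \emph{centers} is \emph{feasible} if $\ell\le|S|\le k$. Find a feasible set minimizing
\[
\cost(S)=f(S)+\serv(S),\quad\text{where}\quad f(S)=\sum_{s\in S}f(s),\quad \serv(S)=\sum_{(p,t)}w_{p,t}\,\dd_t(p,S)^z .
\]
\end{problem}

Let $S^*$ be an optimal solution and $\opt$ its cost. The cases $z=1$ and $z=2$ are fault-tolerant $k$-median and $k$-means, and $k=|F|$ is facility location. The problem of \cite{kr} has $z=1$, $F=P$, $f=0$, and a single nonzero weight $w_{p,\ell}=1$. In the problem of \cite{hhlls}, every weight vector has the form $(1,\dots,1,0,\dots,0)$.

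Let $g_p(x)=\sum_{t>x}w_{p,t}$, which is nonincreasing in $x$. Let $\mu$ be the measure with $\mu([0,r])=r^z$. Since $\dd_t(p,S)>r$ exactly when $|S\cap\ball(p,r)|<t$, we have the following.

\begin{observation}
\label{obs:integral}
For every $\lambda>0$,
$\ \sum_{p\in P}\int_0^\infty g_p\big(|S\cap\ball(p,\lambda r)|\big)\,d\mu(r)=\lambda^{-z}\,\serv(S)$.
\end{observation}

\section{Algorithms}
\label{sec:algos}

Both algorithms replace the cost by an upper bound that dynamic programming can minimize exactly. The work in the analysis is to show that this bound is nearly tight for some near-optimal solution.

\subsection{The algorithm for Euclidean space}
\label{sec:algE}

Here $z=1$. After scaling and translating, all coordinates are integers in $\{1,\dots,\Delta\}$, where $\Delta$ is a power of two and $\log\Delta=n^{O(1)}$. Let $\gamma=c_D\,\eps/\log(1/\eps)$ for a sufficiently small constant $c_D>0$.

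\paragraph{Dissections.}
A \emph{box} $Q$ is a product of half-open intervals $(a_i,a_i']$. Its \emph{size} $\sigma(Q)$ is the length of its longest side, and its \emph{axis} is the least index of a longest side. Let $X$ be the set of numbers $x+j2^e$, where $x$ is a coordinate of a point of $V$, and $j,e$ are integers with $|j|\le40$ and $-5\le e\le\log_2\Delta$. A \emph{legal cut} of a box $Q$ with axis $i$ is a value $c\in X$ that divides the $i$th side into two parts, each of length at least $\sigma(Q)/5$. It produces the \emph{lower child} $Q\cap\{x_i\le c\}$ and the \emph{upper child} $Q\cap\{x_i>c\}$.

A \emph{dissection} of a feasible set $S$ is a binary tree of boxes with root $(0,\Delta]^D$. A box is a leaf if it has no center or has size at most $1$. Every other box is split by a legal cut. A cut shortens the longest side to at most $4/5$ of its length, so the depth is $O(D\log\Delta)$.

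\paragraph{Sketches.}
Take the grid of half-open cubes, anchored at the origin, whose side is the largest power of two not exceeding $\gamma\sigma(Q)/\sqrt D$. It divides $Q$ into at most $(2\sqrt D/\gamma+2)^D$ \emph{pieces}. Each piece of a child lies in a piece of its parent. The \emph{sketch} of $Q$ lists the number of centers in each piece.

For a client $p$ and a center $s\in Q$, let $\dd^Q(p,s)$ be the largest distance from $p$ to a site in the piece containing $s$. Then
\begin{equation}
\label{eq:apparent}
\dd(p,s)\le\dd^Q(p,s)\le\dd(p,s)+\gamma\sigma(Q).
\end{equation}
If $\sigma(Q)\le1$, then $Q$ contains at most one integer point, and $\dd^Q(p,s)=\dd(p,s)$.

\paragraph{Routes and charges.}
A box $Q$ \emph{accepts} the demand $(p,t)$ if $|S\cap Q|\ge t$ and the $L_\infty$ distance from $p$ to $Q$ is at most $\sigma(Q)$. The root accepts every demand. If a box accepts a demand, then so do its ancestors.

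The \emph{route} of $(p,t)$ starts at the root. At a box with axis $i$ and cut $c$, the \emph{near child} is the lower one if $p_i\le c$, and the upper one otherwise. The route moves to the near child if that child accepts the demand. Failing this, it moves to the other child if that one accepts. If neither accepts, or if the box is a leaf, the route ends.

The last box of the route, together with the siblings of all non-root boxes on the route, partitions the root. If a center $s$ lies in the part $B$, its \emph{apparent distance} is $\dd^B(p,s)$. Let $\ch(p,t)$ be the $t$th smallest apparent distance. By \eqref{eq:apparent}, $\ch(p,t)\ge\dd_t(p,S)$. The algorithm minimizes
\begin{equation}
\label{eq:objective}
f(S)+\sum_{(p,t)}w_{p,t}\,\ch(p,t)
\end{equation}
over all feasible $S$ and all dissections of $S$, as follows.

\paragraph{The dynamic program.}
A step from a box to a child has one of $2D$ \emph{types}, given by the axis and by whether the child is lower or upper. The \emph{record} of $Q$ consists of $Q$, its sketch, and one list for each type. The list holds the last $16D$ steps of that type on the path from the root to $Q$, or all of them if there are fewer. A step is stored as the sibling box that was left behind, together with its sketch. The record of a child is determined by the record of its parent, the cut, and the sketches of the two children.

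A demand $(p,t)$ \emph{arrives} at a record if $Q$ accepts it and, for every stored step, either $p$ is on the same side of the cut as $Q$, or the stored sibling does not accept it. Its \emph{local charge} is the $t$th smallest value $\dd^B(p,s)$, where $B$ ranges over $Q$ and the stored siblings, and $s$ ranges over the centers in $B$. Both notions depend on the record alone.

The table has an entry for every tuple with the format of a record. Box coordinates range over $X\cup\{0,\Delta\}$, and the count of a piece ranges from zero to the number of sites in it. The value of an entry with box $Q$ is defined by three cases.
\begin{itemize}
\item If the sketch of $Q$ is zero, the value is zero.
\item Otherwise, if $\sigma(Q)\le1$, open the prescribed number of cheapest sites in $Q$. The value is their opening cost plus the weighted local charges of all arriving demands.
\item Otherwise, minimize over all legal cuts, and all sketches of the children that add up to the sketch of $Q$. The quantity minimized is the sum of the values of the two child records, plus the weighted local charges of the arriving demands that neither child accepts.
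\end{itemize}
Among the entries with the root box, empty lists, and total count between $\ell$ and $k$, we take one of least value and output the sites it opens.

\subsection{The algorithm for doubling metrics}
\label{sec:algD}

In this section balls are subsets of $V$ centered at points of $V$, and we assume $|V|\ge2$. Let $\kappa\ge1$ be an integer parameter and put $b=2^{c_1D}\kappa$. Let $h$ be the least integer for which $\eta=b^{-h/2}$ is at most $\eps/b^{c_2(D+z)}$. Here $c_1$ and $c_2$ are sufficiently large absolute constants. Scale the metric so that distinct points are more than $b^2$ apart, and let $I$ be the least integer with $b^I\ge8\operatorname{diam}(V)$.

A \emph{plan} consists of the following.
\begin{itemize}
\item A set $N\subseteq F$ of sites that are forced to be open.
\item For $1\le i\le I$, a set $A_i\subseteq V$ with at most $\kappa$ points in any ball of radius $b^i/2$.
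\item For some of the pairs $(p,i)$, an \emph{anchor} $q_i(p)\in A_i\cap\ball(p,b^i)$.
\end{itemize}
We first describe a subroutine that takes a plan and a budget $k'$, and then explain how plans are chosen.

\paragraph{The hierarchy.}
We build nested partitions $\Pi_i$ of $V$ into \emph{cells} of level $i$. For $i\le0$ the cells are single points. For $1\le i\le I$, fix an ordered maximal set $Y_i\subseteq V$ with pairwise distances greater than $b^i/8$. Independently for each $y\in Y_i$, draw $R_y$ uniformly from
\begin{equation}
\label{eq:radii}
\big\{R\in[b^i/8,\,b^i/4] \;:\; |R-\dd(y,a)|>2b^{i-1}\text{ for all }a\in A_i\big\}.
\end{equation}
Assign every cell of $\Pi_{i-1}$ to the first $y$ for which it meets $\ball(y,R_y)$. Merging the cells assigned to the same point gives $\Pi_i$. Note that $\Pi_I=\{V\}$. We set $\Pi_i=\{V\}$ for $i>I$.

\paragraph{The subroutine.}
The \emph{level} of a radius $r>0$ is the integer $i$ with $6b^i\le r<6b^{i+1}$. The pair $(p,r)$ is \emph{good} if $\ball(p,b^{i+2})$ lies in one cell of level $i+2+h$, and \emph{bad} otherwise. Bad pairs have $1\le i\le I$.

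For a good pair, let $U(p,r)$ be the union of the cells of level $i-h$ contained in $\ball(p,r)$. For a bad pair, let $U(p,r)$ be the cell of level $i$ containing $q_i(p)$, or the empty set if there is no anchor. The subroutine returns a set $S$ with $N\subseteq S\subseteq F$ and $\ell\le|S|\le k'$ that minimizes
\begin{equation}
\label{eq:surrogate}
f(S)+\sum_{p\in P}\int_0^\infty g_p\Big(\max\big\{|S\cap U(p,r)|,\ |N\cap\ball(p,r)|\big\}\Big)\,d\mu(r).
\end{equation}
Lemma~\ref{lem:sub} shows how to find it. Below, $\delta_i=b^{i-1}/4$.

\paragraph{A common weight vector.}
Suppose $w_{p,t}=\omega_pu_t$ for nonnegative $\omega$ and $u$. Take $\kappa=1$, $N=\emptyset$ and $k'=k$. Let $W_i(x)$ be the sum of $\omega_p$ over the clients in $\ball(x,\delta_i)$. Scan $V$ in nonincreasing order of $W_i$, adding a point to $A_i$ if no point added earlier is within distance $b^i$. The anchor $q_i(p)$ is the first point of $A_i$ within distance $b^i$ of $p$. Thus $W_i(q_i(p))\ge W_i(p)$. We run the subroutine on this plan.

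\paragraph{Individual weight vectors.}
Take $\kappa=\lceil3^z/\eps\rceil$. Let $k'=k$ if all weight vectors are nonincreasing, and $k'=\lfloor(1+\eps)k\rfloor$ otherwise. We start from any feasible set $L$ and perform polynomially many rounds of the following kind.

First, while at least $\kappa$ sites of $L$ are unused, find a smallest ball containing $\kappa$ unused sites, and use $\kappa$ of them to form a \emph{group}. For $1\le j\le\kappa$, let $N_j$ consist of the $j$th site of every group.

Next, call $x\in V$ \emph{heavy} at level $i$ if
\[
\kappa\,|L\cap\ball(x,\delta_i)|>|L\cap\ball(x,2b^i)| .
\]
Let $A_i$ be a maximal set of heavy points with pairwise distances greater than $2\delta_i$. A heavy client takes a point of $A_i$ within distance $2\delta_i$ as its anchor. Other clients have no anchor at this level. Run the subroutine with $N=N_j$ for each $j$, and replace $L$ by the cheapest of the $\kappa$ results.

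\section{Results and Analysis}
\label{sec:results}

We prove the Euclidean result first, and then the result for doubling metrics. The two proofs are independent.

\subsection{Analysis for Euclidean space}

\begin{theorem}
\label{thm:euclid}
Fix $D$, and consider Problem~\ref{prob} in $\R^D$ with $z=1$ and arbitrary weights and opening costs. The algorithm of Section~\ref{sec:algE} deterministically finds at most $k$ centers of cost at most $(1+\eps)\opt$, in time $n^{O((\eps^{-1}\log\eps^{-1})^D)}$.
\end{theorem}

\begin{corollary}
In Euclidean space of fixed dimension there is a PTAS for each of the fault-tolerant $k$-median problems of \cite{kr,mn,ss,hhlls,bss}, and for fault-tolerant facility location with arbitrary weights.
\end{corollary}

\subsubsection*{Proof of Theorem~\ref{thm:euclid}}

The proof rests on two claims.

\begin{claim}
\label{cl:dp}
The dynamic program minimizes \eqref{eq:objective} within the stated time.
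\end{claim}

\begin{claim}
\label{cl:structure}
Every feasible set $S$ has a random dissection in which $\E[\ch(p,t)]\le(1+\eps)\,\dd_t(p,S)$ for every demand $(p,t)$.
\end{claim}

Applying Claim~\ref{cl:structure} to $S^*$ shows that the minimum of \eqref{eq:objective} is at most $(1+\eps)\opt$. As \eqref{eq:objective} is at least $\cost(S)$, the theorem then follows from Claim~\ref{cl:dp}.

\begin{proof}[Proof of Claim~\ref{cl:dp}]
Let $Q$ be a box of size $\sigma$ in a dissection, and suppose that it accepts $(p,t)$. Consider a step on the path to $Q$ that is missing from the record of $Q$. Say it cuts axis $i$ at $c$ and goes to the lower child, the other case being symmetric. At least $16D$ steps of the same type follow it. Each of these cuts a box of size at least $\sigma$, and so lowers the upper end of the $i$th side by at least $\sigma/5$. Hence the upper end of the $i$th side of $Q$ is less than $c-3D\sigma$, and $p_i<c-2D\sigma$. This has two consequences.

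First, $p$ is on the same side as $Q$ of every missing cut. All ancestors of $Q$ accept the demand. The route therefore visits $Q$ exactly when, at each step, the child containing $Q$ is the near child or its sibling does not accept. Missing steps always satisfy this condition. A route never visits a box that does not accept it. So, in all cases, a route visits a box if and only if its demand arrives at the record of that box.

Second, the sibling at a missing step is farther than $2D\sigma$ from $p$. But $Q$ holds at least $t$ centers, and all of $Q$ is within distance $2\sqrt D\sigma$ of $p$. So if the route ends at $Q$, the missing siblings do not affect the $t$th smallest apparent distance, and the local charge equals $\ch(p,t)$.

Now unfold the recurrence from a root entry, making any choices. This gives a set $S$ and a tree of boxes. By induction from the leaves, all sketches are the true sketches of $S$, so $S$ is feasible and the tree is a dissection of $S$. By induction from the root, all records are true as well. Each demand is thus charged exactly once, where its route ends, and the total is \eqref{eq:objective}. Conversely, every feasible set and each of its dissections arise in this way, after replacing the centers at each location by equally many cheapest sites there.

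A record has $O(D^2)$ boxes, each with $O(\gamma^{-D})$ counts, and $|X|=n^{O(1)}$. So there are $n^{O(\gamma^{-D})}$ entries, and at most as many choices per entry. The recurrence refers only to strictly smaller boxes. A dissection has at most $k$ internal boxes at each depth, so the solution can also be recovered in polynomial time.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:structure}]
We first define the dissection. Let $Q$ be a non-leaf box with axis $i$ and $i$th side $(a,a+\sigma]$. Let $m$ be a median of the $i$th coordinates of the centers in $Q$, so that at most half of them lie strictly on either side of $m$. Draw $c$ uniformly, with fresh randomness, from
\[
J(Q)=[a+\sigma/4,\ a+3\sigma/4]\setminus(m-\sigma/8,\ m+\sigma/8).
\]
The density of $c$ is at most $4/\sigma$. Cut $Q$ at the largest $\tilde c\in X$ with $\tilde c\le c$.

Since $X$ contains all input coordinates, $c$ and $\tilde c$ split $V$ in the same way. Moreover, $c-\tilde c\le\sigma/20$. To see this, take $2^e\in(\sigma/40,\sigma/20]$, and let $x$ be the $i$th coordinate of a center in $Q$. Then $e\ge-5$ because $\sigma>1$, and $|c-x|<40\cdot2^e$, so $X$ has a point $x+j2^e$ in $(c-2^e,c]$. In particular the cut is legal.

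\smallskip\noindent\emph{The induction.}
Fix a demand $(p,t)$. For a box $Q$ that accepts it, generate the subtree of $Q$ and start the route at $Q$. Let $\chi(Q)$ be the $t$th smallest apparent distance among the centers in $Q$. If this route visits $Q'$, then by \eqref{eq:apparent},
\begin{equation}
\label{eq:chi}
\chi(Q)\le\chi(Q')\le\dd_t(p,S\cap Q')+\gamma\sigma(Q'),
\end{equation}
and the last term can be dropped if $Q'$ is a leaf. Only finitely many boxes can occur. We prove by induction on inclusion that
\begin{equation}
\label{eq:ind}
\E[\chi(Q)]\le(1+\eps)\,\dd_t(p,S\cap Q).
\end{equation}
At the root this is the claim. We do not assume that $p\in Q$.

Let $r=\dd_t(p,S\cap Q)$, and let $T$ be a set of $t$ centers of $Q$ within distance $r$ of $p$. Call a box \emph{final} if it is a leaf or has size at most $20r$. Call a draw $c$ on axis $i$ \emph{close} if $|c-p_i|\le r$. Put $Q_0=Q$. While $Q_j$ is not final and its draw is not close, let $Q_{j+1}$ be its near child. Write $\sigma_j=\sigma(Q_j)$.

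A draw that is not close leaves $T$ on the same side as $p$. So $Q_{j+1}$ contains $T$, and it accepts the demand because $r\le\sigma_j/5\le\sigma_{j+1}$. Hence $Q_0,Q_1,\dots$ is a prefix of the route. If this sequence ends at a final box, then \eqref{eq:chi} gives $\chi(Q)\le(1+20\gamma)r$.

\smallskip\noindent\emph{The route survives a close draw.}
Let $Q_j$ be non-final, with axis $i$ and median $m$, and let $c\in J(Q_j)$ be close. Then $|m-p_i|\ge\sigma_j/8-r>r$, so $T$ lies strictly on one side of $m$. It follows that $Q_j$ has at least $2t$ centers, and one of its children has at least $t$. Both children have size at least $\sigma_j/5$. Both are within $L_\infty$ distance $r+\sigma_j/20\le\sigma_j/10$ of $p$, since $T\subseteq Q_j$ and $|\tilde c-p_i|\le r+\sigma_j/20$. So some child accepts, and the route continues to a child $Q'$.

Put $Z_j(c)=\dd_t(p,S\cap Q')$. As $Q'$ accepts the demand,
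\begin{equation}
\label{eq:Z}
Z_j(c)\le2\sqrt D\,\sigma_j .
\end{equation}
Condition on $Q_0,\dots,Q_j$ and on the draw $c$. The expectation of $\chi(Q)$ is then at most $r+\gamma\sigma_j$, by \eqref{eq:chi} for $Q_j$. It is also at most $2Z_j(c)$, by \eqref{eq:chi} and the induction hypothesis for $Q'$. Using the density bound $4/\sigma_j$, we obtain
\begin{equation}
\label{eq:excess}
\E[\chi(Q)]\le(1+20\gamma)r+4\,\E\Bigg[\sum_j\ \int_{\substack{c\in J(Q_j)\\ c\text{ close}}}\min\Big\{\gamma,\ \frac{2Z_j(c)}{\sigma_j}\Big\}\,dc\Bigg],
\end{equation}
where the sum is over the non-final boxes of the sequence.

\smallskip\noindent\emph{Summing over the scales.}
We bound the expression in brackets for each fixed sequence $Q_0,Q_1,\dots$, by exchanging the sum and the integral. Fix an axis $i$, a value $c\in[p_i-r,p_i+r]$, and a halfspace $H$ equal to $\{x_i\le c\}$ or $\{x_i>c\}$. Let $j_1<\dots<j_v$ be the indices $j$ for which $Q_j$ is non-final, has axis $i$, has $c\in J(Q_j)$, and the draw $c$ would send the route to the side $H$.

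For these indices $Z_j(c)=\dd_t(p,S\cap Q_j\cap H)$. The boxes are nested, so this is nondecreasing in $j$. On the other hand, $\sigma_{j_{u+1}}\le\frac45\sigma_{j_u}$, because both are lengths of the $i$th side, and the actual cut of $Q_{j_u}$ shortened that side. With \eqref{eq:Z},
\[
Z_{j_u}(c)\le Z_{j_v}(c)\le2\sqrt D\,\sigma_{j_v}\le2\sqrt D\,(4/5)^{v-u}\,\sigma_{j_u}.
\]
These indices therefore contribute at most
\[
\sum_{e\ge0}\min\big\{\gamma,\ 4\sqrt D\,(4/5)^e\big\}=O\big(\gamma\log(D/\gamma)\big)
\]
to the integrand, however many of them there are. There are $D$ axes and two halfspaces, and $c$ ranges over an interval of length $2r$. So \eqref{eq:excess} is at most $\big(1+O(D\gamma\log(D/\gamma))\big)r$. For our choice of $\gamma$ this is at most $(1+\eps)r$, which proves \eqref{eq:ind}.
\end{proof}

\subsection{Analysis for doubling metrics}

\begin{theorem}
\label{thm:doubling}
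Fix $D$ and $z$, and consider Problem~\ref{prob} in a metric of doubling dimension at most $D$. In time $n^{(1/\eps)^{O(1)}}$ one can compute a set of centers whose cost is at most $(1+\eps)\opt$ with probability at least $1/2$. The number of centers is
\begin{itemize}
\item[(A)] at most $k$, if $w_{p,t}=\omega_pu_t$ for some nonnegative vectors $\omega$ and $u$;
\item[(B)] at most $k$, if $w_{p,1}\ge\dots\ge w_{p,k}$ for every client $p$;
\item[(C)] at most $(1+\eps)k$, for arbitrary weights.
\end{itemize}
\end{theorem}

\begin{corollary}
In doubling metrics there is a randomized PTAS for the fault-tolerant $k$-median problems of \cite{kr,ss,hhlls,bss}, for their $k$-means analogues, and for fault-tolerant facility location with arbitrary weights.
\end{corollary}

\begin{proof}
The problem of \cite{kr} falls under (A), and the other three under (B). For facility location use (C) with $k=|F|$.
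\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:doubling}}

It is enough to achieve the factor $1+O(\eps)$, and we may assume $\eps\le1/6$. We begin by analyzing the subroutine for an arbitrary plan.

\begin{lemma}
\label{lem:hier}
The hierarchy is well defined and has the following properties.
\begin{itemize}
\item[(i)] A cell of level $i$ has diameter at most $b^i$, and consists of $b^{O(D)}$ cells of level $i-1$.
\item[(ii)] If $a\in A_i$, then $\ball(a,b^{i-1})$ lies in one cell of level $i$.
\item[(iii)] Each pair $(p,r)$ is bad with probability at most $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Only points of $A_i$ within distance $b^i/2$ of $y$ exclude any radii in \eqref{eq:radii}. Together they exclude length at most $4\kappa b^{i-1}\le b^i/16$, so length at least $b^i/16$ remains. The balls $\ball(y,R_y)$ cover $V$ because $Y_i$ is maximal.

By induction, a cell of level $i\ge1$ has diameter at most $2(b^i/4+b^{i-1})\le b^i$. For $i\ge2$, its subcells of level $i-1$ belong to distinct points of $Y_{i-1}$, all within distance $b^{i-1}$ of the cell. The packing bound gives (i). Cells of level at most $1$ are single points.

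Say that level $i\in\{1,\dots,I\}$ \emph{spares} $x\in V$ if $|R_y-\dd(y,x)|>2b^{i-1}$ for all $y\in Y_i$. In that case each $\ball(y,R_y)$ either contains $\ball(x,2b^{i-1})$ or misses it. All cells of level $i-1$ that meet $\ball(x,b^{i-1})$ are then assigned to the same point, so this ball lies in one cell of level $i$. Points of $A_i$ are always spared, which gives (ii).

For any $x$, only the $2^{O(D)}$ points of $Y_i\cap\ball(x,b^i/2)$ can violate the condition, and each does so with probability at most $64/b$. So level $i$ spares $x$ with probability at least $1-b^{-1/2}$, independently of the other levels. If $r$ has level $i$ and $(p,r)$ is bad, then the $h$ levels $i+3,\dots,i+2+h$ lie between $1$ and $I$, and none of them spares $p$. This gives (iii).
\end{proof}

The following quantity bounds the cost of the bad pairs. It depends on the plan, but not on the random hierarchy. Define
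\[
\Psi(S)=\sum_{p\in P}\sum_{i=1}^Ib^{iz}g_p\big(\alpha_i(p)\big),\qquad
\alpha_i(p)=\max\big\{|S\cap\ball(q_i(p),b^{i-1})|,\ |N\cap\ball(p,6b^i)|\big\},
\]
where the first entry of the maximum is zero if there is no anchor.

\begin{lemma}
\label{lem:sub}
The subroutine can be implemented in time $n^{b^{O(Dh)}}$. For every fixed $S\supseteq N$ with $\ell\le|S|\le k'$, its output $\hat S$ satisfies
\[
\E[\cost(\hat S)]\le(1+\eps)\cost(S)+\eta\,(6b)^z\,\Psi(S).
\]
\end{lemma}

\begin{proof}
We always have $U(p,r)\subseteq\ball(p,r)$. For a bad pair this holds because the cell of the anchor lies within distance $2b^i$ of $p$. Since $N\subseteq\hat S$, Observation~\ref{obs:integral} shows that $\cost(\hat S)$ is at most the value of \eqref{eq:surrogate} at $\hat S$. This in turn is at most its value at $S$.

For a good pair, $U(p,r)$ contains $\ball(p,r-b^{i-h})$, and hence $\ball(p,(1-\eta)r)$. So at $S$ the good pairs contribute at most $(1-\eta)^{-z}\serv(S)\le(1+\eps)\serv(S)$. For a bad pair of level $i$, the integrand is at most $g_p(\alpha_i(p))$ by Lemma~\ref{lem:hier}(ii). The radii of level $i$ have measure at most $(6b)^zb^{iz}$. Lemma~\ref{lem:hier}(iii) now gives the inequality.

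It remains to minimize \eqref{eq:surrogate}. For fixed $p$, the integrand changes only when $r$ crosses a distance from $p$ or a number $6b^i$. For $r<6b$ it depends only on the number of centers at the location of $p$. From level $I+h$ onward it vanishes, since $U(p,r)=V$ and $|S|\ge\ell$. The integrals are therefore a sum of polynomially many terms. A term of level $i$ depends only on the numbers of centers in the cells of level $i-h$ inside a single cell of level $i+2+h$. Attach the term to that cell, or to the root cell of level $I$ if $i+2+h>I$. Attach the term for $r<6b$ to the cell of level $0$ containing $p$.

The \emph{state} of a cell of level $j$ lists the number of centers in each of its subcells of level $j-2h-2$. By Lemma~\ref{lem:hier}(i) it has $b^{O(Dh)}$ entries. It determines the terms attached to the cell, and it is determined by the states of the cell's children. For each cell and state, we compute the least total of the opening costs and attached terms in its subtree. At level $0$ we open the sites of $N$ at that location, followed by the cheapest other sites, and discard counts that cannot be realized. At higher levels we try all tuples of states of the children. At the root we require a total count between $\ell$ and $k'$. This takes time $n^{b^{O(Dh)}}$.
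\end{proof}

For fixed $D$ and $z$, both choices of $\kappa$ give $b^{O(Dh)}=(1/\eps)^{O(1)}$. To bound $\Psi$, we compare it with
\[
\Gamma(S)=\sum_{p\in P}\sum_{i=1}^Ib^{iz}\,g_p\big(|S\cap\ball(p,\delta_i)|\big).
\]
The weight $w_{p,t}$ appears here only for those $i$ with $b^i<4b\,\dd_t(p,S)$. Summing a geometric series gives
\begin{equation}
\label{eq:Gamma}
\Gamma(S)\le2(4b)^z\,\serv(S).
\end{equation}

\begin{claim}
\label{cl:common}
The plan for a common weight vector is valid, and $\Psi(S)\le b^{O(D)}\,\Gamma(S)$ for all $S$.
\end{claim}

\begin{proof}
The points of $A_i$ are more than $b^i$ apart, so a ball of radius $b^i/2$ contains at most one of them.

Write $g_p=\omega_pg$, and fix $i$ and $q\in A_i$. The clients anchored at $q$ can be partitioned into $b^{O(D)}$ sets of diameter at most $\delta_i$. A set containing the client $p$ has total weight at most $W_i(p)\le W_i(q)$. Also, $\ball(p',\delta_i)\subseteq\ball(q,b^{i-1})$ whenever $p'\in\ball(q,\delta_i)$. Hence
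\begin{align*}
\sum_{p\,:\,q_i(p)=q}g_p(\alpha_i(p))
&\le b^{O(D)}\,W_i(q)\,g\big(|S\cap\ball(q,b^{i-1})|\big)\\
&\le b^{O(D)}\sum_{p'\in P\cap\ball(q,\delta_i)}g_{p'}\big(|S\cap\ball(p',\delta_i)|\big).
\end{align*}
The balls $\ball(q,\delta_i)$, for $q\in A_i$, are disjoint. Multiply by $b^{iz}$, and sum over $q$ and $i$.
\end{proof}

Apply Lemma~\ref{lem:sub} with $S=S^*$. By Claim~\ref{cl:common}, inequality \eqref{eq:Gamma} and the choice of $\eta$, the expected cost in case (A) is at most $(1+2\eps)\opt$.

We turn to cases (B) and (C). Fix a round and its reference solution $L$. The next lemma says that each $N_j$ retains a $1/\kappa$ fraction of $L$ at every place and scale.

\begin{lemma}
\label{lem:scoop}
If $t$ is an integer and $|L\cap\ball(x,r)|\ge\kappa t$, then $|N_j\cap\ball(x,3r)|\ge t$ for every $j$.
\end{lemma}

\begin{proof}
As long as fewer than $t$ of the groups formed meet $\ball(x,r)$, this ball has at least $\kappa$ unused sites. So another group is formed, and its diameter is at most $2r$. Thus at least $t$ groups meet the ball, and the first $t$ of them lie in $\ball(x,3r)$. Each gives one site to $N_j$.
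\end{proof}

\begin{claim}
\label{cl:individual}
For each $j$, the plan with $N=N_j$ is valid, and $\Psi(S)\le\Gamma(S)+\Gamma(L)$ for all $S$.
\end{claim}

\begin{proof}
Suppose $m\ge1$ points of $A_i$ lie in a ball of radius $b^i/2$. Among them choose $x$ minimizing $\beta=|L\cap\ball(x,\delta_i)|$. The balls of radius $\delta_i$ around the $m$ points are disjoint and lie in $\ball(x,2b^i)$. As $x$ is heavy, $m\beta<\kappa\beta$, and so $m<\kappa$.

If $p$ is heavy at level $i$, then $\ball(p,\delta_i)\subseteq\ball(q_i(p),b^{i-1})$, and $\alpha_i(p)\ge|S\cap\ball(p,\delta_i)|$. Otherwise, Lemma~\ref{lem:scoop} with $r=2b^i$ gives $\alpha_i(p)\ge|L\cap\ball(p,\delta_i)|$. So each term of $\Psi(S)$ is at most the corresponding term of $\Gamma(S)$ or of $\Gamma(L)$.
\end{proof}

Finally, we show that one of the sets $N_j$ can be forced open cheaply.

\begin{lemma}
\label{lem:exchange}
For some $j$ there is a set $S\supseteq N_j$ with $\ell\le|S|\le k'$ and $\cost(S)\le(1+\eps)\opt+\eps\,\cost(L)$.
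\end{lemma}

\begin{proof}
Suppose first that the weight vectors are not all nonincreasing, so that $k'=\lfloor(1+\eps)k\rfloor$. Choose $j$ with $f(N_j)\le f(L)/\kappa$, and let $S=S^*\cup N_j$. This works because $|N_j|\le2k/\kappa\le\eps k$.

Now suppose the weight vectors are nonincreasing, so that $|L|\le k'=k$. Match every site of $S^*\cap L$ with itself. Then repeatedly match a closest pair of unmatched sites, one from $S^*$ and one from $L$, until one of the two sets is exhausted. The matching has the following property.
\begin{itemize}
\item[($*$)] If $S^*$ and $L$ each have at least $u$ sites in $\ball(p,r/3)$, then at least $u$ matched pairs lie in $\ball(p,r)$.
\end{itemize}
Indeed, pairs are formed in nondecreasing order of length. Once all pairs of length at most $2r/3$ are formed, $S^*$ and $L$ cannot both have an unmatched site in $\ball(p,r/3)$. So one of them has $u$ sites there whose partners are within distance $2r/3$.

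Obtain $S_j$ from $S^*$ by removing the partners of the sites of $N_j$, and then adding $N_j$. We have $|S^*|\le|S_j|\le\max\{|S^*|,|L|\}\le k$. Each $S_j$ contains a site from every pair, and each site of $S^*$ is missing from at most one $S_j$. Also $\sum_jf(S_j)\le\kappa f(S^*)+f(L)$.

Let $\phi_t(x)=\max\{t-x,0\}$. Fix $p$, $t$ and $r$, and write $B=\ball(p,r)$ and $B'=\ball(p,r/3)$. Let $u=\min\{t,|S^*\cap B'|,|L\cap B'|\}$, and use ($*$) to select $u$ pairs inside $B$. Choose a set $T\subseteq S^*\cap B$ of size $\min\{t,|S^*\cap B|\}$ that contains the $S^*$ ends of these pairs. At most $t-u$ other sites belong to $T$. Let $e_j$ be the number of these other sites that are missing from $S_j$. Then $|S_j\cap B|\ge|T|-e_j$, so
\[
\phi_t(|S_j\cap B|)\le\phi_t(|S^*\cap B|)+e_j,\qquad
\sum_je_j\le t-u\le\phi_t(|S^*\cap B'|)+\phi_t(|L\cap B'|).
\]
With $w_{p,k+1}=0$ we have $g_p=\sum_t(w_{p,t}-w_{p,t+1})\phi_t$ on the nonnegative integers, and all coefficients are nonnegative. Therefore
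\[
\sum_jg_p(|S_j\cap B|)\le\kappa\,g_p(|S^*\cap B|)+g_p(|S^*\cap B'|)+g_p(|L\cap B'|).
\]
Integrate over $r$ and sum over $p$, using Observation~\ref{obs:integral}. Adding the opening costs gives
\[
\sum_j\cost(S_j)\le\kappa\,\opt+3^z\big(\opt+\cost(L)\big).
\]
Since $\kappa\ge3^z/\eps$, the cheapest $S_j$ is the required set.
\end{proof}

Apply Lemma~\ref{lem:sub} to the set $S$ of Lemma~\ref{lem:exchange}. By Claim~\ref{cl:individual}, inequality \eqref{eq:Gamma} and the choice of $\eta$, the next reference solution $L'$ satisfies
\[
\E[\cost(L')\mid L]\le(1+2\eps)\cost(S)+\eps\,\cost(L)\le(1+4\eps)\opt+3\eps\,\cost(L).
\]
As $3\eps\le1/2$, the expected cost after $m$ rounds is at most $(1+O(\eps))\opt$ plus $2^{-m}$ times the initial cost. All positive costs lie between $2^{-n^{O(1)}}$ and $2^{n^{O(1)}}$. So after polynomially many rounds, the second term is less than $\eps$ times the least positive cost.

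In all three cases, then, the expected cost is $(1+O(\eps))\opt$ if $\opt>0$, and the cost is zero with probability at least $1-\eps$ if $\opt=0$. By Markov's inequality, one run costs at most $1+\eps$ times its expectation with probability at least $\eps/2$. Keeping the best of $O(1/\eps)$ independent runs proves Theorem~\ref{thm:doubling}. \qed

\section{Conclusions}
\label{sec:concl}

In Euclidean space of fixed dimension, fault-tolerant $k$-median can be approximated as closely as ordinary $k$-median, for any number of failures and any way of weighting them. The standard versions of the problem can also be approximated this well in doubling metrics and for squared distances. Three questions remain.
\begin{itemize}
\item When weight vectors are individual and not nonincreasing, we keep to $k$ centers only for $z=1$ in $\R^D$. The proof of Claim~\ref{cl:structure} uses the fact that cuts come in a bounded number of directions. Can the additional $\eps k$ centers in Theorem~\ref{thm:doubling}(C) be avoided?
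\item Our dynamic programs store exact counts of centers, and their running times are far from practical. Is there a scheme that runs in time $n^{O(1)}$ times a function of $\eps$ and $D$, for unbounded $\ell$?
\item Ordinary $k$-median has a PTAS in planar graphs \cite{ckm}. Does either fault-tolerant version?
\end{itemize}

\end{document}
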